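# A Short Proof That Minimizing the Linear Margin Bound With Ramp Loss Is NP-Hard

Claude

*Autonomous unpublished manuscript*

**Abstract**

Margin bounds estimate the risk of a classifier by the sum of its empirical margin error and a complexity term. Frejstrup Maibing and Igel (2015) showed that minimizing such a bound over linear hypotheses is NP-hard for the ρ-margin loss, of which the ramp loss is a special case. Their proof analyzes a configuration of seven examples for each clause of a Max-E2-Sat instance. This note derives the theorem in a few lines from the feedback arc set problem. Each arc becomes the difference of two unit vectors, and the examples are repeated until the complexity term is too small to affect the answer. The reduction uses only rational numbers, works for every real ρ > 0, and remains valid when the norm bound and the target margin are optimized as well.

## 1 INTRODUCTION

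Large margin classifiers are commonly justified by generalization bounds, so it is natural to ask how hard these bounds are to optimize. Let $S=((\boldsymbol x_1,y_1),\dots,(\boldsymbol x_\ell,y_\ell))$ be an i.i.d. sample from a distribution on $\mathbb R^n\times\{-1,1\}$. A margin bound states that, with high probability, the misclassification probability $R^{0\text{-}1}(h)$ of each hypothesis $h$ in a given class is at most its average surrogate loss on $S$ plus a penalty for the richness of the class.

Frejstrup Maibing and Igel (2015) proved that minimizing a textbook bound of this kind is NP-hard for linear hypotheses. Building on Ben-David et al. (2003), they represent each clause of a Max-E2-Sat instance by seven labelled points. A case analysis bounds how many of these a hyperplane can classify correctly, and a table of 28 inner products verifies the margins.

We replace this construction by a known encoding from linear programming. If each arc $(i,j)$ of a directed graph is written as an inequality $w_j-w_i\ge 1$, then a set of inequalities is feasible exactly when its arcs contain no directed cycle. Sankaran (1993) used this to show that deleting the fewest constraints from an infeasible linear system is NP-hard; see also Amaldi and Kann (1998). The pattern of our analysis is also established: "yes" instances admit a hypothesis with few margin errors, while on "no" instances every hypothesis makes many sign errors. Diakonikolas et al. (2019) follow this pattern, with more elaborate reductions, to obtain running time lower bounds for learning halfspaces with a margin. The hardness of that problem goes back to Ben-David and Simon (2000).

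Our contribution is to observe that the arc encoding, combined with repetition of the sample, proves the full theorem on margin bounds without a gadget or a case analysis. Section 2 states the theorem, section 3 contains the entire proof, and section 4 checks that the bound is informative on the hard instances.

## 2 MAIN RESULT

For a target margin $\rho>0$, let

$$\Phi_\rho(z):=\min\{1,\max\{0,1-z/\rho\}\}\qquad\text{and}\qquad R_S^\rho(h):=\frac1\ell\sum_{i=1}^{\ell}\Phi_\rho\big(y_i\,h(\boldsymbol x_i)\big).$$

Thus $\Phi_\rho$ takes values in $[0,1]$, equals $1$ for $z\le0$, and vanishes for $z\ge\rho$. We use no other property of it. The choice $\rho=1$ gives the ramp loss. We further write

$$H_\lambda:=\{\boldsymbol x\mapsto\langle\boldsymbol w,\boldsymbol x\rangle\mid\|\boldsymbol w\|\le\lambda\}\qquad\text{and}\qquad r:=\sqrt{\textstyle\sum_{i=1}^\ell\|\boldsymbol x_i\|^2}.$$

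The following bound motivates the problem but plays no role in the proof.

**Theorem 2.1** (Mohri et al., 2012, Corollary 5.1)**.** *Fix $\lambda,\rho>0$ and $\delta\in(0,1)$. With probability at least $1-\delta$ over the sample, all $h\in H_\lambda$ satisfy*

$$R^{0\text{-}1}(h)\le R_S^\rho(h)+\frac{2\lambda}{\ell\rho}r+3\sqrt{\frac{\log\frac2\delta}{2\ell}}.$$

We call the second summand the *complexity term* and the third the *confidence term*. The decision problem of Frejstrup Maibing and Igel leaves out the latter, to which we return in section 4.

**Definition 2.2** (Min-MB-Linear)**.** Fix $\rho>0$. An instance consists of a sample $S$ of size $\ell$ and numbers $\lambda,\varepsilon>0$. The question is whether some $h\in H_\lambda$ satisfies

$$R_S^\rho(h)+\frac{2\lambda}{\ell\rho}r\le\varepsilon.\tag{1}$$

As in the original reduction, examples may repeat and are counted with multiplicity. Section 4 shows that this can be avoided.

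**Theorem 2.3** (Frejstrup Maibing and Igel, 2015)**.** *Min-MB-Linear is NP-hard for every $\rho>0$.*

Our proof also gives two variants. The first is the original corollary on loss minimization. In the second, the hypothesis class is chosen together with the hypothesis, as in model selection.

**Corollary 2.4.** The following problems are NP-hard.

(a) For any fixed $\rho>0$: given $S$, $\lambda$, and $\varepsilon$, decide whether $R_S^\rho(h)\le\varepsilon$ for some $h\in H_\lambda$.

(b) Given $S$ and $\varepsilon$, decide whether (1) holds for some $\lambda>0$, $\rho>0$, and $h\in H_\lambda$.

## 3 REDUCTION OF FEEDBACK-ARC-SET TO MIN-MB-LINEAR

We recall the graph problem, map graphs to samples and hypotheses to arc sets, and then verify that the answer is preserved.

### 3.1 Feedback-Arc-Set

**Definition 3.1** (Feedback-Arc-Set)**.** Let $G=(V,A)$ be a directed graph without loops, with $V=\{1,\dots,n\}$ and $m=|A|\ge1$. A *feedback arc set* is a set $F\subseteq A$ containing an arc of every directed cycle. Given $G$ and an integer $k\ge0$, is there a feedback arc set with at most $k$ arcs?

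This is one of Karp's original NP-complete problems, and its hardness is the only complexity result we use.

**Theorem 3.2** (Karp, 1972)**.** *Feedback-Arc-Set is NP-hard.*

### 3.2 The instance transformation

Fix a rational constant $q$ with $\rho\le q\le2\rho$, and let $\boldsymbol e_1,\dots,\boldsymbol e_n$ be the standard basis of $\mathbb R^n$. For each arc $(i,j)\in A$, the sample $S$ contains $t:=128n^4m$ copies of the example

$$(\boldsymbol e_j-\boldsymbol e_i,\;1).$$

We set

$$\lambda:=qn^2\qquad\text{and}\qquad\varepsilon:=\frac km+\frac1{2m}.$$

This instance is rational and can be written down in polynomial time. We have $\ell=128n^4m^2$ and $r=\sqrt{2\ell}=16n^2m$. Hence, for $h(\boldsymbol x)=\langle\boldsymbol w,\boldsymbol x\rangle$, the two terms on the left of (1) are

$$R_S^\rho(h)=\frac1m\sum_{(i,j)\in A}\Phi_\rho(w_j-w_i)\qquad\text{and}\qquad\frac{2\lambda}{\ell\rho}r=\frac{q}{4\rho m}\le\frac1{2m}.\tag{2}$$

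### 3.3 The solution transformation

To a hypothesis $h(\boldsymbol x)=\langle\boldsymbol w,\boldsymbol x\rangle$ we assign

$$g(h):=\{(i,j)\in A\mid w_j\le w_i\}.$$

This is a feedback arc set, because the weights cannot strictly increase all the way around a cycle.

### 3.4 Analysis of the reduction

*Proof of Theorem 2.3.* Suppose that $G$ has a feedback arc set $F$ with $|F|\le k$. The graph $(V,A\setminus F)$ is acyclic, so it has a topological order, that is, a permutation $\pi$ of $V$ with $\pi(i)<\pi(j)$ for all $(i,j)\in A\setminus F$. Put $w_i:=q\,\pi(i)$, so that $\|\boldsymbol w\|\le qn\sqrt n\le\lambda$. Every arc $(i,j)$ outside $F$ has $w_j-w_i\ge q\ge\rho$ and therefore loss $0$, and every arc in $F$ has loss at most $1$. By (2), the left side of (1) is at most $\frac km+\frac1{2m}=\varepsilon$.

Conversely, suppose that $h$ satisfies (1). Every arc in $g(h)$ has loss $1$, so

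$$|g(h)|\le m\,R_S^\rho(h)\le m\varepsilon=k+\tfrac12.\tag{3}$$

Thus $g(h)$ is a feedback arc set with at most $k$ arcs. The two instances have the same answer, and Theorem 3.2 finishes the proof. □

*Proof of Corollary 2.4.* Use the same construction, taking $q=1$ for (b). If $G$ has a feedback arc set with at most $k$ arcs, the hypothesis above is a solution to (a), and with $\rho=1$ and $\lambda=n^2$ to (b). Conversely, a solution to either problem gives a linear $h$ and some $\rho>0$ with $R_S^\rho(h)\le\varepsilon$, which is all that (3) requires. □

## 4 QUANTITATIVE ANALYSIS

A risk bound of $1$ or more says nothing, so we check that hardness persists for thresholds at which Theorem 2.1 is useful. Fix $\delta\in(0,1)$ and an integer $c\ge1$. We may assume $k<m$, since otherwise the answer is trivially "yes". Before applying the reduction, add disjoint arcs on new vertices until the number of arcs has grown by the factor $c$. These arcs lie on no cycle, so the answer is unchanged. The resulting instance has $\varepsilon<1/c$ and $\sqrt{2\ell}\ge16c$, which gives

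$$\varepsilon+3\sqrt{\frac{\log\frac2\delta}{2\ell}}<\frac1c\left(1+\frac3{16}\sqrt{\log\tfrac2\delta}\right).$$

Hence Min-MB-Linear remains NP-hard when the threshold plus the confidence term is required to lie below any prescribed positive constant.

Hardness does not depend on repeated points or on the use of a single label either. Represent each arc $(i,j)$ by the $4t$ examples

$$\Big((-1)^s\big(1+\tfrac s{4t}\big)(\boldsymbol e_j-\boldsymbol e_i),\;(-1)^s\Big),\qquad s=1,\dots,4t.$$

The two labels are now equally frequent. All points are distinct, since the norm of a point determines $s$, and its direction then determines the arc. The size $\ell$ grows by the factor $4$ and $r$ by a factor of at most $4$, so the complexity term is still at most $\frac1{2m}$. Each margin $y\,h(\boldsymbol x)$ equals $w_j-w_i$ times a number in $[1,2]$. The examples of an arc therefore still have loss $0$ if $w_j-w_i\ge\rho$ and loss $1$ if $w_j\le w_i$, and the argument of section 3.4 applies.

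## 5 DISCUSSION AND CONCLUSION

On differences of unit vectors, a linear hypothesis ranks the vertices of a graph. Every ranking can be realized with margin $\rho$ by a weight vector of polynomial norm, so minimizing the ρ-margin loss amounts to finding a ranking with the fewest backward arcs.

Repeating the sample leaves the empirical error unchanged and shrinks the complexity term. The price is a sample of size $128n^4m^2$, whereas the original reduction needs only seven examples per clause. In return, the instance contains no square roots. Moreover, the converse direction can discard the complexity term instead of subtracting its exact value, which is why $\lambda$ and $\rho$ may be left free in Corollary 2.4(b). That corollary concerns the expression in (1) only; a statistical guarantee for parameters chosen from the data needs a version of Theorem 2.1 that is uniform in them.

The argument applies to every loss with values in $[0,1]$ that equals $1$ for non-positive margins and $0$ for margins of at least $\rho$. It does not apply to the hinge loss, under which the cost of a backward arc grows with its length and the minimization problem is convex.
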